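# Minimizing legs in the incomplete Traveling Tournament Problem with more than n/2 rounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devriesere, Van Bulck and Goossens showed that an incomplete traveling tournament with $n$ teams, $r\le n/2$ rounds and at most $\lambda$ consecutive home or away games needs exactly $nr/2+n\lceil r/(2\lambda)\rceil$ legs. We study how far this result extends when $\lambda\ge2$ and $r>n/2$. We prove a closed-form lower bound and construct timetables that exceed it by fewer than $n/2$ legs. The bound is attained whenever $r/2\equiv0$ or $1\pmod\lambda$, and whenever $\lambda\ge r/2$. This settles the problem for $\lambda=2$ and for unrestricted trips and home stands. For the standard value $\lambda=3$, the bound is also attained whenever $r\le3n/4$. Some restriction is necessary: if $\lambda=3$, $r=n-2$ and $6$ divides $n$, the optimum exceeds the bound by at least $(n-78)/54$.

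**Keywords:** Traveling tournament problem, Incomplete round robin, Breaks, Edge coloring

## 1 Introduction

An incomplete round-robin tournament lets each of $n$ teams meet only $r<n-1$ opponents. Devriesere et al. (2026a) recently adapted the Traveling Tournament Problem (TTP) of Easton et al. (2001) to this format. In their *incomplete Traveling Tournament Problem* (iTTP), the organizer both selects and schedules the games so as to minimize travel.

When all distances equal one, the objective is the number of *legs*, that is, of journeys between two venues. For the classic TTP, Urrutia and Ribeiro (2006) relate this objective to break maximization, and Fujiwara et al. (2007) give bounds and constructions for trips of at most three games (see also Van Bulck et al., 2026). The minimum number of legs also matters for other distances, since it gives a valid inequality for lower bound models.

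For iTTP with $r\le n/2$, Devriesere et al. (2026a, Theorem 3.1) show that all teams can simultaneously make their smallest possible number of road trips. For $r>n/2$, they compute bounds instance by instance with Benders' decomposition. Their benchmark solutions were later improved by local search (Devriesere et al., 2026b), but we know of no general formula in this range.

This paper gives such a formula for several families, including every instance in which the trip limit $\lambda\ge2$ divides $r/2$. In that family, the number of extra legs jumps from zero to $\lceil\sqrt r\,\rceil-1$ at $r=n/2+1$. It follows a square-root law up to $r=2n/3$, and equals $r-n/2$ from there on. For every $\lambda\ge2$ and $r\le3n/4$, we also characterize when the formula of Devriesere et al. (2026a) remains valid.

The closest related work is by de Werra et al. (2026), who study break *minimization* in incomplete round robins. Minimizing and maximizing breaks are linked by reversing the venues in every second round (Miyashiro and Matsui, 2005). However, this operation preserves neither the trip limit nor the balance of home and away games. We replace it by a transformation that also permutes the rounds, and we build timetables on which it enforces both.

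In Section 2, we describe the problem and state the main result. In Section 3, we prove the lower bound and show that it is not always attained. Section 4 contains the constructions, and Section 5 applies them to instances with 40 teams.

## 2 Problem description

We first express legs in terms of home-away patterns (Section 2.1), and then state our result (Section 2.2).

### 2.1 Legs, road trips and runs

Let $n$ and $r$ be even, with $2\le r\le n-2$, and put $h=r/2$. A timetable is *feasible* if it satisfies the following constraints.

- **C1** No team plays more than $\lambda$ home games, or more than $\lambda$ away games, in a row.
- **C2** Every team plays once in every round.
- **C3** Every team plays $h$ games at home.
- **C4** No two teams meet more than once.

We assume $\lambda\ge2$, since $\lambda=1$ is infeasible when $r>n/2$.

The *home-away pattern* (HAP) of a team is its word of length $r$ in the letters H and A. Exchanging the two letters gives the *complement*. A *run* is a maximal block of equal letters, and an away run is a *road trip*. A trip with $j$ games has $j+1$ legs, so a timetable with $L$ trips has $nh+L$ legs. We write $L^*$ for the minimum of $L$ over feasible timetables.

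Half of the teams are at home in each round. Hence, in each round, equally many home runs and away runs begin, and

$$2L=\text{the total number of runs}.\tag{1}$$

Put $k=\lceil h/\lambda\rceil$ and $\sigma=k\lambda-h$. A HAP satisfying C1 and C3 has at least $k$ runs of each letter. We call it *tight* if it has exactly $2k$ runs. Thus $L^*\ge kn$, and the theorem of Devriesere et al. (2026a) says that equality holds for $r\le n/2$.

### 2.2 Main result

Define the even numbers

$$f=2(k-1)\min\{2\sigma,\lambda\},\qquad \rho=r-f.$$

We will see that all tight HAPs starting with H agree in at least $\rho$ rounds. Write $z_+=\max\{z,0\}$. For an integer $x$ with $1\le x<n$, define

$$\Phi(n,x)=\max\left\{d,\ \left\lceil\sqrt{xd}\,\right\rceil-d\right\},\qquad\text{where } d=(x-n/2)_+.$$

Note that $\Phi(n,x)=0$ exactly when $x\le n/2$, and that $\Phi(n,x)=x-n/2$ when $x\ge2n/3$.

**Theorem 2.1.** *For $\lambda\ge2$ and even $n,r$ with $2\le r\le n-2$,*

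$$kn+\Phi(n,\rho)\ \le\ L^*\ \le\ kn+\Phi(n,r)\ <\ kn+\frac n2 .$$

*The lower bound is attained in each of the following cases:*

- *(a) $h\equiv0\pmod\lambda$, or $h\le\lambda$;*
- *(b) $h\equiv1\pmod\lambda$;*
- *(c) $r\le3n/4$ and $\rho\le n/2$;*
- *(d) $\rho\le n-r$.*

*In case (a), $L^*=kn+\Phi(n,r)$. In cases (b)–(d), $L^*=kn$.*

In particular, for $r\le3n/4$, we have $L^*=kn$ if and only if $\rho\le n/2$.

Cases (a) and (b) cover all instances with $\lambda=2$. For $\lambda=3$, they leave only $r=6k-2$ with $k\ge2$. There $\rho=2k+2\le2r/3$, so case (c) applies whenever $r\le3n/4$.

## 3 Lower bounds

In this section, we bound the number of teams that can have a tight HAP. Given a feasible timetable, let $m$ and $m'$ count the teams whose HAP is tight and starts with H and with A, respectively. All other teams have at least $2k+1$ runs, so (1) gives

$$L\ge kn+\frac{n-m-m'}2.\tag{2}$$

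### 3.1 Rounds in which tight HAPs agree

**Lemma 3.1.** *There are $\rho$ rounds in which all tight HAPs starting with H agree.*

*Proof.* If $k=1$, there is only one such HAP. Let $k\ge2$. The home runs together fall short of their maximum length by $\sigma$, and so do the away runs. If run $j$ ends in round $b_j$, then

$$b_1\in[\lambda-\sigma,\lambda],\qquad b_{2k-1}\in[r-\lambda,r-\lambda+\sigma],$$

and $b_j\in[j\lambda-2\sigma,j\lambda]$ for $2\le j\le2k-2$.

The letter in round $s$ is determined by which of the inequalities $b_j<s$ hold. It can therefore vary in at most $2\sigma+(2k-3)2\sigma=4(k-1)\sigma$ rounds. Also, the first and last $\lambda-\sigma$ letters are fixed, so at most $r-2(\lambda-\sigma)=2(k-1)\lambda$ rounds vary. The smaller of these two numbers is $f$. ∎

### 3.2 A counting bound

Teams that share a home-away status cannot meet, so they must find their opponents elsewhere.

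**Lemma 3.2.** *Consider $x>n/2$ rounds of a timetable satisfying C2 and C4, and put $d=x-n/2$. Let $X$ and $X'$ be disjoint sets of $m$ and $m'$ teams. Suppose that in each of these rounds all teams of $X$ have the same status, and so do all teams of $X'$. Then*

$$\left\lceil\frac{n-m-m'}2\right\rceil\ge\Phi(n,x).$$

*Proof.* A team of $X$ meets $x$ different teams outside $X$, so $m\le n-x$. Likewise $m'\le n-x$. Hence $n-m-m'\ge2d$.

There are at most $mm'$ games between $X$ and $X'$. Counting the games between $X\cup X'$ and the other teams gives

$$(m+m')x-2mm'\le(n-m-m')x,$$

which is equivalent to $(x-m)(x-m')\ge xd$. Both factors are positive, because $m,m'\le n/2$. Their sum is therefore at least $2\sqrt{xd}$. This says that $n-m-m'\ge2\sqrt{xd}-2d$. ∎

Apply Lemma 3.2 to the $\rho$ rounds of Lemma 3.1 when $\rho>n/2$. With (2) and the integrality of $L$, we obtain the following.

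**Theorem 3.3.** *Every feasible timetable has at least $kn+\Phi(n,\rho)$ road trips.*

### 3.3 Instances where the bound is not attained

Let $\lambda=3$, $n=6k$ and $r=n-2$, with $k\ge2$. Then $\rho=2k+2\le n/2$, so Theorem 3.3 gives only $kn$. We improve this by counting games inside several subsets of teams, in the spirit of Miyashiro et al. (2003).

**Theorem 3.4.** *If $\lambda=3$, $n=6k\ge12$ and $r=n-2$, then $L^*\ge kn+(n-78)/54$.*

*Proof.* Let $X$ be the set of the $m$ teams with a tight HAP starting with H. All runs of such a HAP have length three, except for two of length two. Let $\alpha<\beta$ be the indices of these two runs. The HAP differs from the periodic word HHHAAAHHH… exactly in the rounds $3j$ with $\alpha\le j\le2k-1$ and the rounds $3j-1$ with $\beta\le j\le2k-1$.

Put $\ell=2k-2$, and represent team $i$ by the point $z_i=(\xi_i,\eta_i)=(\alpha-1,\beta-2)$. Then $0\le\xi_i\le\eta_i\le\ell$. The same rule assigns a word to every point of $\{0,\dots,\ell\}^2$, and the words of $z$ and $z'$ differ in $\|z-z'\|_1$ rounds.

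Each team misses only one opponent, so a set $S\subseteq X$ of $p$ teams plays at least $p(p-2)/2$ games internally. In each such game, one of the two teams disagrees with any given word. Hence, for every grid point $z$,

$$\sum_{i\in S}\|z_i-z\|_1\ge\frac{p^2}2-p.\tag{3}$$

Partition $X$ into

$$S_1=\{i:\eta_i\le\ell/2\},\qquad S_2=\{i:\xi_i\le\ell/2<\eta_i\},\qquad S_3=\{i:\xi_i>\ell/2\},$$

of sizes $p_1,p_2,p_3$. Assign to these sets the corners $(0,0)$, $(0,\ell)$ and $(\ell,\ell)$. For every team, the distance to its corner and the distance to the center $(\ell/2,\ell/2)$ add up to $\ell$.

For $S_1$ we can strengthen (3). Let $b$ be a median of its values $\eta_i$, and let $S'$ consist of the $\lfloor p_1/2\rfloor$ teams with the smallest values. Then $\sum_{S_1}|\eta_i-b|\le\sum_{S_1}\eta_i-2\sum_{S'}\eta_i$. Using $2\eta_i\ge\xi_i+\eta_i$ and applying (3) twice, we get

$$\sum_{S_1}\|z_i\|_1\ \ge\ \sum_{S_1}\|z_i-(0,b)\|_1+\sum_{S'}\|z_i\|_1\ \ge\ \frac58p_1^2-2p_1.$$

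The reflection $(\xi,\eta)\mapsto(\ell-\eta,\ell-\xi)$ gives the corresponding bound for $S_3$ and its corner. Add (3) for $S_2$ with its corner, and for $X$ with the center. By the Cauchy–Schwarz inequality,

$$m\ell\ \ge\ \frac{m^2}2+\frac58p_1^2+\frac12p_2^2+\frac58p_3^2-3m\ \ge\ \frac{m^2}2+\frac{5m^2}{26}-3m.$$

Thus $m\le13(2k+1)/9$. The same holds for $m'$, and (2) gives $L\ge kn+(k-13)/9$. ∎

## 4 Solution strategies

In this section, we construct the timetables required by Theorem 2.1. Section 4.1 reduces the task to an auxiliary problem that does not involve $\lambda$. Section 4.2 gives an edge coloring tool, and Sections 4.3 and 4.4 solve the auxiliary problem. All steps take polynomial time.

### 4.1 Threshold timetables

Give each team a *sign* $\varepsilon\in\{+,-\}$ and a *threshold* $\theta\in\{0,\dots,r\}$. The team is on *side* $-\varepsilon$ in the rounds $s\le\theta$, and on side $\varepsilon$ afterwards. A *threshold timetable* is a schedule satisfying C2 and C4 in which every game joins opposite sides. In this definition, we allow any $r\le n-1$, odd or even.

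To turn sides into venues, we move from a tight HAP to its complement in small steps.

**Lemma 4.1.** *Let $r=2h$ and $\lambda\ge2$. There are HAPs $P_0,\dots,P_h$ satisfying C1 and C3 such that:*

1. *consecutive HAPs differ in exactly two rounds, and $P_h$ is the complement of $P_0$;*
2. *every $P_i$ has at most $2k+1$ runs;*
3. *$P_i$ is tight if $i\le f/2$ or $i=h$.*

*Proof.* If $k=1$, take $P_i=\mathrm H^{h-i}\mathrm A^h\mathrm H^i$. Let $k\ge2$, and put $e=\lambda-\sigma$ and $\mu=\min\{\sigma,e\}$.

Describe a HAP by its run lengths $(c_1,\dots,c_{2k+1})$, where odd positions are home runs and the two outer entries may be zero. Start from $P_0=(\lambda,\dots,\lambda,e,e,0)$. We use two kinds of step.

- A *shift at $j$* decreases $c_j$ by one and increases $c_{j+2}$ by one.
- A *turn* decreases $c_1$ and $c_{2k}$ by one, and increases $c_2$ and $c_{2k+1}$ by one.

Each step preserves C3, and changes exactly two letters as long as the inner runs are nonempty.

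To *transfer* a unit from run $j$ to a later run $j'$ of the same parity, we shift at $j'-2,j'-4,\dots,j$, in this order. In our transfers, the intermediate runs of that parity have length $\lambda$. Each drops to $\lambda-1\ge1$ and is then restored. Proceed in four stages:

1. Transfer $\sigma$ units from run $1$ to run $2k-1$.
2. Transfer $\mu$ units from run $2$ to run $2k$.
3. Make $\mu$ turns, reaching $(e-\mu,\lambda,\dots,\lambda,e,\mu)$.
4. Transfer $e-\mu$ units from run $1$ to run $2k+1$.

Throughout, the inner entries lie in $[1,\lambda]$ and the outer entries lie in $[0,\lambda]$. The final vector $(0,\lambda,\dots,\lambda,e,e)$ is the complement of $P_0$.

The first two stages keep $c_{2k+1}=0$ and take $(k-1)(\sigma+\mu)=f/2$ steps. The total number of steps is

$$(k-1)(\sigma+\mu)+\mu+k(e-\mu)=(k-1)\lambda+e=h.\qquad∎$$

**Example 1.** For $\lambda=3$ and $r=8$, the sequence is HHHAAAHA, HHAAAHHA, HAAAHHHA, HAAHHHAA, AAAHHHAH. The steps change the rounds $\{3,6\}$, $\{2,5\}$, $\{4,7\}$ and $\{1,8\}$.

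**Lemma 4.2.** *Let $r$ be even and $\lambda\ge2$. Suppose a threshold timetable has only even thresholds, and $q$ teams have a threshold strictly between $f$ and $r$. Then $L^*\le kn+q/2$.*

*Proof.* The sequence of Lemma 4.1 makes $r$ letter changes in total and ends at the complement of $P_0$. Hence each round changes exactly once. Move rounds $2i-1$ and $2i$ of the threshold timetable to the two rounds in which $P_{i-1}$ and $P_i$ differ. In each round, give side $+$ the status prescribed by $P_0$, and give side $-$ the opposite status.

A team with threshold $2i$ now follows $P_i$ or its complement. The timetable is therefore feasible and has at most $2kn+q$ runs. Apply (1). ∎

### 4.2 From classes to teams

It suffices to decide how many games take place between classes of teams. This is the amalgamation principle of Hilton (1980), and we include a proof of the version we need.

**Lemma 4.3.** *Partition the teams into classes $C_i$. For $i\ne j$, let $x^s_{ij}=x^s_{ji}$ be nonnegative integers with*

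$$\sum_{j\ne i}x^s_{ij}=|C_i|\quad\text{for all } i,s,\qquad \sum_sx^s_{ij}\le|C_i||C_j|\quad\text{for all } i\ne j.$$

*Then some schedule satisfying C2 and C4 has exactly $x^s_{ij}$ games between $C_i$ and $C_j$ in every round $s$.*

*Proof.* Take a class $C_i$ of size $c>1$. Form a bipartite multigraph that joins round $s$ to class $C_j$ by $x^s_{ij}$ edges. Every round has degree $c$, and the vertex $C_j$ can be split into $|C_j|$ vertices of degree at most $c$. By König's theorem, a bipartite multigraph of maximum degree $c$ has a proper edge coloring with $c$ colors.

Identify the colors with the teams of $C_i$. Each of them receives one game per round, and at most $|C_j|$ games against $C_j$. The hypotheses thus still hold when $C_i$ is replaced by singletons. Repeat until all classes are singletons. ∎

### 4.3 At most 3n/4 rounds

In this range, four classes are enough.

**Lemma 4.4.** *Let $r>n/2$, let $m\ge y\ge1$ with $m+y=n/2$, and let $0\le\theta\le r$. Put $w=\min\{m,\theta\}+\min\{m,r-\theta\}$. If $yw\ge m(r-m)$, there is a threshold timetable in which $2m$ teams have threshold $0$ and $2y$ teams have threshold $\theta$.*

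*Proof.* Take classes $X^+,X^-$ of size $m$ with threshold $0$, and classes $Z^+,Z^-$ of size $y$ with threshold $\theta$. The superscripts give the signs.

Select $\min\{m,\theta\}$ rounds up to $\theta$ and $\min\{m,r-\theta\}$ rounds after $\theta$. In a selected round, each $Z$-class plays $y$ games against the $X$-class on the opposite side, and the other $m-y$ games join $X^+$ to $X^-$. In every other round, $X^+$ plays $X^-$ and $Z^+$ plays $Z^-$.

A $Z$-class and an $X$-class play at most $my$ games. The two $X$-classes play $mr-yw\le m^2$ games. The two $Z$-classes play $yr-yw\le y^2$ games, because

$$m(r-m)-y(r-y)=(m-y)(r-n/2)\ge0.$$

Lemma 4.3 completes the proof. ∎

**Lemma 4.5.** *Let $n/2<r\le3n/4$. Then $\Phi(n,r)\le n/4$, and there is a threshold timetable with $2\Phi(n,r)$ nonzero thresholds. If $r$ is even, all thresholds can be taken even.*

*Proof.* Put $d=r-n/2$. By definition, $y=\Phi(n,r)$ is the least integer with $y\ge d$ and $(y+d)^2\ge rd$. The second condition can be written as $y^2\ge(n/2-2y)d$. The integer $\lfloor n/4\rfloor$ satisfies both conditions, so $y\le n/4$.

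With $m=n/2-y\ge y$, the two conditions become

$$2y\ge r-m,\qquad yr\ge m(r-m).$$

For any $\theta$ between $m$ and $r-m$, endpoints included, we have $w=\min\{2m,r\}$. Hence Lemma 4.4 applies.

This interval contains an even integer unless $r=2m$ with $m$ odd. In that case $2y\ge m+1$, and $\theta=m+1$ gives $yw\ge(m+1)(2m-1)/2\ge m^2$. Lemma 4.4 applies again. ∎

### 4.4 More than 3n/4 rounds

Put $g=n-r$ and $y=r-n/2=\Phi(n,r)$. Then $y>g$ and $r=2y+g$. At most $g$ teams can share a sign and a threshold, so four classes no longer suffice.

We first schedule the games among $2y$ teams, allowing them to be idle in some rounds. The following lemma is proved in Appendix A.

**Lemma 4.6.** *Let $y>g\ge1$ and $r=2y+g$. Take teams $U_1,\dots,U_y$ of sign $+$ and $V_1,\dots,V_y$ of sign $-$. One can give $U_u$ and $V_u$ a common threshold $\theta_u\in[g,2y]$, even if $g$ is even, and schedule games between opposite sides such that:*

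- *(i) no pair meets twice, and no team plays twice in a round;*
- *(ii) each team is idle in exactly $g$ rounds up to its threshold, and in exactly $g$ rounds after it;*
- *(iii) each of the $r$ rounds contains at least $y-g$ games.*

We can now solve the auxiliary problem for any number of rounds.

**Theorem 4.7.** *For even $n$ and $1\le r\le n-1$, there is a threshold timetable with $2\Phi(n,r)$ nonzero thresholds, all even if $r$ is even. If $r>3n/4$, no threshold exceeds $2r-n$.*

*Proof.* If $r\le n/2$, give all teams threshold $0$ and take $r$ disjoint perfect matchings of $K_{n/2,n/2}$. If $n/2<r\le3n/4$, use Lemma 4.5.

Otherwise, start from Lemma 4.6 and add classes $X^+,X^-$ of size $g$ with threshold $0$. The teams $U_u$ and $V_u$ are always on opposite sides. A round with $y-i$ games therefore has $i$ idle teams on each side, and $i\le g$ by (iii). Let each idle team play the $X$-class on the opposite side, and add $g-i$ games between $X^+$ and $X^-$.

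By (ii), each of the $2y$ teams meets each $X$-class exactly $g$ times. The two $X$-classes then play $gr-2yg=g^2$ games. Apply Lemma 4.3, with the $2y$ teams as singleton classes. ∎

### 4.5 Proof of Theorem 2.1

The lower bound is Theorem 3.3. The upper bound follows from Theorem 4.7 and Lemma 4.2. We have $\Phi(n,r)<n/2$, since $\Phi(n,r)$ is at most $n/4$ or equals $r-n/2$.

(a) Here $\sigma=0$ or $k=1$. Thus $\rho=r$, and the two bounds coincide.

For (b)–(d), it suffices to obtain $q=0$ in Lemma 4.2. We may assume $r>n/2$.

(b) Here $\sigma=\lambda-1$, so $f=2(k-1)\lambda=r-2$. No even threshold lies strictly between $f$ and $r$.

(c) Put $y=\lfloor n/4\rfloor$, $m=\lceil n/4\rceil$ and $\theta=r-2y$. Since $\rho\le n/2$ is even, we have $\rho\le2y$, and hence $\theta\le f$. Since $r\le3n/4$, we have $\theta\le m$. Also $m\le2y=r-\theta$. Therefore $w=\theta+m$, and

$$yw-m(r-m)=(m-y)(m-\theta)\ge0.$$

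Lemma 4.4 gives a threshold timetable with the even thresholds $0$ and $\theta$.

(d) If $r\le3n/4$, case (c) applies. Otherwise, the thresholds in Theorem 4.7 are at most $2r-n\le r-\rho=f$. ∎

### 4.6 Minimizing breaks

A *break* is a pair of consecutive equal letters in a HAP. Our argument also determines the minimum number of breaks.

**Corollary 4.8.** *For even $n$ and $1\le r\le n-1$, the minimum number of breaks in a timetable satisfying C2 and C4 is $2\Phi(n,r)$.*

*Proof.* In Theorem 4.7, let side $+$ play at home in odd rounds and away in even rounds. Teams with threshold $0$ have no break, and the others have at most one.

Conversely, suppose $r>n/2$, and apply Lemma 3.2 with $x=r$ to the teams following the two alternating HAPs. Every other team has a break. The total number of breaks is even, because each pair of consecutive rounds has as many home breaks as away breaks. It is therefore at least $2\Phi(n,r)$. ∎

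For $r=n-1$, this is the value $n-2$ of de Werra (1981). We did not have access to the full text of de Werra et al. (2026), and we claim no priority for Lemma 3.2 or Corollary 4.8 where they overlap with that paper.

## 5 Results for constant distance instances

Table 1 evaluates Theorem 2.1 for the size used by Devriesere et al. (2026a). For their instance CON40-30, they report a lower bound of 810 and a solution with 812 legs. The theorem shows without computation that the optimum is 810.

**Table 1:** Minimum number of legs for $n=40$, $\lambda=3$ and $r>n/2$

| $r$ | 22 | 24 | 26 | 28 | 30 | 32 | 34 | 36 | 38 |
|---|---|---|---|---|---|---|---|---|---|
| $nh+kn$ | 600 | 640 | 720 | 760 | 800 | 880 | 920 | 960 | 1040 |
| Optimum | 600 | 646 | 720 | 760 | 810 | 880 | 920–934 | 976 | 1040 |
| Case | (c) | (a) | (b) | (c) | (a) | (b) | none | (a) | (b) |

The number of legs does not depend on the distances. Theorem 3.3 therefore supplies a closed-form constant for the DLB-MinLeg bound of Devriesere et al. (2026a), for any distance matrix. In cases (a)–(d), no larger constant is valid for all feasible timetables.

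## 6 Conclusion

We determined the minimum number of legs in iTTP for $\lambda=2$, for unrestricted trips and home stands, and more generally in the four cases of Theorem 2.1. For all other instances with $\lambda\ge2$, we determined it only up to an additive error below $n/2$. For $\lambda=3$, the only unresolved instances have $r\equiv4\pmod6$ and $r>3n/4$. Theorem 3.4 shows that a complete formula for these instances must contain a further term, which is linear in $n$ at $r=n-2$.

## Appendix A

We prove Lemma 4.6 with a variant of the circle method (de Werra, 1981). Two arcs of the circle are left empty, and games between nearby teams are omitted. For even $g$, a few games then need to be corrected.

**The initial schedule.** Put $a=\lfloor g/2\rfloor$ and $t=\lceil g/2\rceil$. Let $\delta=-1$ if $g$ is odd, $\delta=0$ if $g\equiv2\pmod4$, and $\delta=1$ if $g\equiv0\pmod4$. Define

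$$\tau_u=2u+a-1-\delta,\qquad\theta_u=\min\{\max\{\tau_u,g\},2y\}.$$

These numbers are even when $g$ is even. Call $u$ *low* if $\tau_u<g$, *high* if $\tau_u>2y$, and *regular* otherwise. Schedule each of the following games whose round number lies in $\{1,\dots,r\}$.

| Type | Game | Condition | Round |
|---|---|---|---|
| early | $U_uV_v$ | $\lvert u-v\rvert\le y-t$ | $u+v-y-1-\delta$ |
| U | $U_uU_v$ | $\lvert u-v\rvert\ge t$ | $u+v+a-1-\delta$ |
| V | $V_uV_v$ | $\lvert u-v\rvert\ge t$ | $u+v+a-\delta$ |
| late | $U_uV_v$ | $\lvert u-v\rvert\le y-t$ | $u+v+y+2a-\delta$ |

An eligible pair $U_uV_v$ plays early if $u+v\ge y+2+\delta$, and late if $u+v\le y+\delta+t-a$. It thus plays exactly once, except that it does not play when $g$ is even and $u+v=y+1+\delta$.

For a team with index $u$, the early rounds are at most $u-1-\delta$. Its rounds of type U or V lie in $[u+a-\delta,\,u+y+a-\delta]$, and its late rounds are larger still. Within each type, different opponents give different rounds. This proves (i), and the argument does not use the conditions on $|u-v|$.

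**Sides.** Call the rounds up to a team's threshold its *first part*, and the other rounds its *second part*. The round of an early game is at most $\min\{\tau_u,\tau_v,2y\}$, so it lies in the first part of both teams. The round of a late game exceeds $\max\{\tau_u,\tau_v,g\}$, so it lies in the second part of both. In either case, the sides are opposite.

For a game of type U or V with $u<v$, the round $s$ satisfies

$$\tau_u<s\le\tau_v,\qquad g+1-\delta\le s\le2y.$$

If $s>g$, then $\theta_u<s\le\theta_v$. The game lies in the second part of the team with the smaller index and in the first part of the other team, so the sides are opposite. The only exception is $U_1U_{t+1}$ in round $g$, when $\delta=1$. We delete this game below.

**Games per team.** A team with index $u$ has $(u-t)_++(y+1-u-t)_+$ eligible opponents of its own sign. It has $y-(t-u)_+-(u+t-y-1)_+$ eligible opponents of the other sign. The total is $2y+1-2t$.

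If $g$ is odd, each team therefore plays $2y-g=r-2g$ games. If $g$ is even, put $u^*=y+1+\delta-u$. The condition $|u-u^*|\le y-t$ holds exactly when $u$ is regular. Regular teams thus lose one eligible opponent and play $r-2g$ games, while low and high teams play one game more.

If $u$ is not high, its early opponents have the indices from $y+2+\delta-u$ to $\min\{y,u+y-t\}$. For regular $u$, the number of games in the first part is therefore

$$(u-t)_++\min\{u,2u-t\}-1-\delta=\theta_u-g.$$

For low $u$, this range is empty and $u\le t$, so the first part contains no game. For high $u$, we have $u>y-t$, and a late game would require $2u\le2y+\delta-a$, which is false. So the second part contains no game.

In every case, one of the two parts has exactly $g$ idle rounds. Hence (ii) holds for odd $g$. For even $g$, it remains to remove one game from each low or high team.

**Games per round.** For a round $s$, put

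$$z=\min\{s+\delta,\ 2y+2a+1-s-\delta\}.$$

Suppose that $z=s+\delta$. The early formula assigns $(y-z)_+$ ordered pairs $(u,v)$ to this round. Their differences form a progression with step two that is symmetric about zero. At least $(y-\max\{z,t\})_+$ of them are therefore eligible.

The formulas of types U and V together assign at least $2(z-a)-1$ ordered pairs to the round, counting those with $u=v$. All their differences are distinct, so at most $2t-1$ are ineligible. Each game corresponds to two ordered pairs, which leaves at least $z-g$ games.

If $z$ is the other term of the minimum, the same count applies with late games in place of early ones. Round $s$ thus has at least

$$(y-\max\{z,t\})_++(z-g)_+\ \ge\ y-g\tag{4}$$

games. This proves (iii) for the initial schedule and completes the proof for odd $g$.

**Correction for even $g$.** Now $a=t$. Call the number of games in excess of $y-g$ the *surplus* of a round. By (4), rounds $y+t$ and $y+t+1$ have surplus at least $t$ and $t-\delta$, respectively.

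The map $u\mapsto u^*$ is a bijection from the low indices $u\ge1+\delta$ to the high indices. There are $(t-1-\delta)/2$ such pairs. For each of them, delete $U_uU_{u^*}$ from round $y+t$ and $V_uV_{u^*}$ from round $y+t+1$. These games exist, since $u^*-u>y-t>t$. The surplus covers the deletions, which completes the proof for $\delta=0$.

If $\delta=1$, then $t$ is even, and only $U_1$ and $V_1$ still have a game too many. Put

$$i=t/2+1,\qquad l=y+1-t,\qquad j=y+1-t/2.$$

We have $1<i<t+1<l<j\le y$, and the indices $i,t+1,l,j$ are regular. Make the following changes along the path $U_1,U_{t+1},U_i,U_j,U_l,V_1$.

| Game | Change | Round |
|---|---|---|
| $U_1U_{t+1}$ | delete | $g$ |
| $U_iU_{t+1}$ | add | $5t/2$ |
| $U_iU_j$ | delete | $y+t$ |
| $U_lU_j$ | add | $2y-t/2$ |
| $U_lV_1$ | delete | $2y+t+1$ |

The added pairs have index difference $t/2<t$, so they were unused. Their rounds follow the formula of type U and lie in $(g,2y]$. Thus (i) is preserved, and all games now join opposite sides.

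The teams $U_{t+1}$ and $U_j$ each exchange a game in their first part, and $U_i$ and $U_l$ each exchange one in their second part. The teams $U_1$ and $V_1$ each lose a game. This gives (ii).

Round $y+t$ has lost $t/2$ games in total, which its surplus covers. Round $2y+t+1$ has $z=t-1$, so its surplus was at least $t$. Only round $g$ can now violate (iii), and by at most one game.

Suppose it does. Round $1$ has $z=2\le t$, and hence surplus at least $t$. Since round $1$ has more games than round $g$, the union of their matchings has a path component that begins and ends with a game of round $1$. Exchange the two rounds along this path. Round $g$ gains one game and round $1$ loses one. Both rounds lie in the first part of every team, so the sides and properties (i) and (ii) are unaffected. This gives (iii). ∎
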